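# The Minimax Price of Correlated Node Availability in Token-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In token-based learning, a model travels among nodes along a Markov chain, and a node that is unavailable for computation only relays it. The known correction for the resulting bias requires independent availability with known rates. We allow any availability schedule that is independent of the token's path and has mean age at most $D$, where the age of a node is the time since it was last available. For smooth non-convex local objectives with uniformly bounded heterogeneity, we prove that Markov chain SGD has no bias floor when each node weights its gradient by its own age, reset periodically. We then determine the minimax number of iterations needed to reach a small gradient norm $\epsilon$, in the worst case over network size and dimension. It is $\Theta(\kappa\epsilon^{-3})$, where, for mixing time at most $\tau$, the factor $\kappa$ is $\tau+D\log\tau$ for reversible chains, $\tau+D\sqrt\tau$ for lazy chains, and $D\tau$ for general chains. Independent availability with unknown constant rates gives $\tau+D$. A variance-reduced method with age weights attains these rates. The lower bounds hold even for algorithms that know the whole schedule, provided that they cannot steer the token.

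## 1 Introduction

We seek an approximate stationary point of

$$f(\mathbf x)=\sum_{s\in\mathcal S}\pi(s)f_s(\mathbf x),\qquad \mathbf x\in\mathbb R^d, \tag{1}$$

where $\mathcal S$ is a finite set of nodes and node $s$ holds $f_s$. A token carries the model along a Markov chain $\{s_t\}$ with stationary distribution $\pi$. The variable $\delta_t^s\in\{0,1\}$ indicates whether node $s$ can compute at iteration $t$, and we call the array $\{\delta_t^s\}$ the *schedule*. Iteration $t$ is *active* if $\delta_t^{s_t}=1$. Otherwise the token is only relayed.

**The availability bias.** This model is due to Anonymous (2026), who showed that unequal availability rates bias Markov chain SGD (Markovian SGD). If the $\delta_t^s$ are independent Bernoulli variables with known means $p^s$, the weights $1/p^s$ remove the bias. Their complexity bound is then proportional to $\tau+\max_s1/p^s$, where $\tau$ bounds the mixing time.

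The motivation for the model, however, is availability that nobody controls. Working hours, charging cycles and shared outages produce schedules that are correlated across both time and nodes, and that may have no rates at all. Can the bias still be removed? If so, what slowdown must every algorithm accept?

**Age weights.** Define the *age* of node $s$ by

$$a_t^s=t-\max\{u<t:\delta_u^s=1\},\qquad\text{with the convention }\delta_{-1}^s=1 .$$

A node can track its age without communication. Algorithm 1 uses the age as its correction weight and resets it every $B$ iterations. Weighting by age was proposed for federated learning (FL) by Xiang et al. (2024). In FL every available client reports, so the weights of a client add up to the elapsed time. A token sees only one node per iteration and may never return to it. The behavior of the weights therefore depends on how the walk interacts with the schedule.

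> **Algorithm 1: Markovian SGD with age weights**
>
> **Input:** $\mathbf x_0$, step size $\gamma$, period length $B$
>
> 1. **for** $t=0,\dots,T-1$ **do**
> 2. &emsp;Node $s_t$ sets $w_t^{s_t}=\min\{a_t^{s_t},\,1+(t\bmod B)\}$
> 3. &emsp;$\mathbf x_{t+1}=\mathbf x_t-\gamma\,\delta_t^{s_t}w_t^{s_t}\nabla f_{s_t}(\mathbf x_t)$

**Contributions.** We assume smoothness, uniformly bounded heterogeneity, and a schedule that is independent of the chain and has mean age at most $D$.

- Algorithm 1 has no bias floor under any such schedule (Theorem 1). It uses no availability rates, minibatches or stored gradients. The chain and the schedule enter its bound through one factor $\kappa$, given in Table 1.
- We determine the minimax complexity for small target accuracy up to universal constants, and it is proportional to the same $\kappa$ (Theorems 2 and 3). The lower bound covers all randomized first-order algorithms that follow the given chain.
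- Mixing time and availability rates do not determine this complexity. For general chains the costs of mixing and of unavailability multiply. For reversible chains they add, up to a logarithm that cannot be removed.

## 2 Related Works

### 2.1 FL with Intermittent Node Availability

Gu et al. (2021) handle irregular participation by storing past updates. Wang & Ji (2024) estimate unknown constant rates from truncated participation intervals. Xiang et al. (2024; 2026) multiply updates by the age and allow non-stationary rates. Their analyses assume independence across clients and rounds, which they conjecture to be only a technical convenience. In the token model, we find that independence is unnecessary for convergence but does affect the optimal rate. Mean age is a standard measure of freshness in networking (Kaul et al., 2012).

### 2.2 Markovian SGD

Under full availability, bounds linear in the mixing time appear in Duchi et al. (2012), Even (2023) and Beznosikov et al. (2023). Sun & Wei (2025) and Peng (2026) study variance reduction along a single trajectory. Anonymous (2026) is the closest work, and Section 3.4 gives a detailed comparison.

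The exponents $\epsilon^{-3}$ and $\epsilon^{-4}$ in our results are familiar from independent sampling (Fang et al., 2018; Arjevani et al., 2023). Our contribution is the dependence on the chain and the schedule.

### 2.3 Pursuit Games

In the hunter and rabbit game on an $n$-cycle, the optimal capture time has order $n\log n$ (Adler et al., 2003). Babichenko et al. (2014) attain this order with a Cauchy random walk and relate it to Kakeya sets. We borrow the Cauchy walk for our reversible lower bound. The token plays the rabbit, and the available nodes play the hunter.

## 3 Convergence Analysis

**Notations.** The symbols $c,C$ denote positive universal constants whose values may change between occurrences. The notations $\mathcal O$ and $\Theta$ hide only such constants.

### 3.1 Assumptions

**Assumption 1.** *The chain is irreducible and aperiodic, with transition matrix $M$, stationary distribution $\pi$, and $s_0\sim\pi$. The integer $\tau\ge8$ satisfies $\max_sd_{\rm TV}(M^\tau(s,\cdot),\pi)\le1/4$.*

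**Assumption 2.** *Each $f_s$ is $L$-smooth, and $f(\mathbf x_0)-\inf f\le F_0$.*

We also consider the weaker **Assumption 2′**, in which the $f_s$ are differentiable and only $f$ must be $L$-smooth, with the same bound $F_0$.

**Assumption 3.** *For all $s$ and $\mathbf x$, $\|\nabla f_s(\mathbf x)-\nabla f(\mathbf x)\|\le\varsigma$.*

**Assumption 4.** *The schedule is independent of the chain. The integer $D\ge1$ satisfies $\sum_s\pi(s)\,\mathbb E a_t^s\le D$ for every $t$.*

Assumption 4 covers every deterministic schedule in which each node is available at least once in any $D$ consecutive iterations. It also allows unbounded gaps and arbitrary dependence within the schedule. Some independence from the chain is needed, since otherwise the schedule could always switch off the node holding the token.

We study the four settings in Table 1. In each of them, put

$$\kappa=\tau+D\psi .$$

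**Table 1:** The four settings. Assumptions 1 and 4 hold in every row.

| Setting | Schedule | Chain | $\psi$ |
|---|---|---|---|
| (a) | independent $\delta_t^s\sim\mathrm{Bernoulli}(p^s)$ with $\sum_s\pi(s)/p^s\le D$ | any | $1$ |
| (b) | any | reversible | $\log\tau$ |
| (c) | any | lazy: $M(s,s)\ge\frac12$ for all $s$ | $\sqrt\tau$ |
| (d) | any | any | $\tau$ |

### 3.2 Main Results

**Theorem 1.** *Let Assumptions 1–4 hold in one of the settings (a)–(d). Let $B\ge\tau$ divide $T$, and let $\gamma=1/(16LB)$. Then Algorithm 1 satisfies*

$$\frac1T\,\mathbb E\sum_{t=0}^{T-1}\delta_t^{s_t}w_t^{s_t}\|\nabla f(\mathbf x_t)\|^2\le\frac{64LF_0B}{T}+\frac{C\kappa\varsigma^2}{B}. \tag{2}$$

*Proof ideas.* Given the schedule, the variance of a weighted gradient sum is bounded by an integral of the resolvent norm of $M$ against the frequency spectrum of the weights. Age weights cannot concentrate much of this spectrum on any short arc. The resolvent of a reversible chain is large only near $\pm1$, and that of a lazy chain only near $1$. Integration gives $\log\tau$ and $\sqrt\tau$, respectively. We then analyze descent period by period, as Koloskova et al. (2024) and Anonymous (2026) do, but treat periods of atypical total weight separately. See Appendix A. □

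**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\epsilon^2\le LF_0$. Draw $\hat{\mathbf x}$ from the iterates with probabilities proportional to $\delta_t^{s_t}w_t^{s_t}$, taking $\mathbf x_0$ if all weights vanish. For a suitable $B$, we have $\|\nabla f(\hat{\mathbf x})\|\le\epsilon$ with probability at least $0.9$ after*

$$T=\mathcal O\Big(\kappa\Big(\frac{LF_0}{\epsilon^2}+\frac{LF_0\varsigma^2}{\epsilon^4}\Big)\Big)\quad\text{iterations.}$$

We next consider all algorithms. A *token algorithm with $R$ queries* may evaluate $\nabla f_{s_t}$ at up to $R$ adaptively chosen points in each active iteration. It may be randomized, have unlimited memory shared by all nodes, and know $M$, the schedule and the trajectory in advance. It cannot change the trajectory. Define

$$T_*=\kappa\,\frac{LF_0\varsigma}{\epsilon^3}\ \text{ under Assumption 2},\qquad T_*=\kappa\,\frac{LF_0\varsigma^2}{\epsilon^4}\ \text{ under Assumption 2′}.$$

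**Theorem 2.** *Let Assumptions 1, 3, 4 and either 2 or 2′ hold in one of the settings (a)–(d). Let $0<\epsilon\le\min\{\varsigma,LF_0/\varsigma\}$. After $\mathcal O(T_*)$ iterations, Algorithm 2 (Appendix B) returns $\hat{\mathbf x}$ with $\|\nabla f(\hat{\mathbf x})\|\le\epsilon$ with probability at least $0.9$. It makes at most two queries per active iteration and stores $\mathcal O(1)$ vectors. Of the schedule, it observes only the availability and age of the current node.*

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix one of the settings (a)–(d), either Assumption 2 or 2′, integers $\tau\ge8$ and $D,R\ge1$, and $L,F_0,\varsigma>0$. Let*

$$0<\epsilon\le c\min\{\varsigma,LF_0/\varsigma\},\qquad T\le c\,T_* .$$

*Then there are a dimension $d$, a finite chain and a schedule in that setting on which every token algorithm with $R$ queries fails in the following sense. For some local objectives satisfying Assumption 3 and the chosen smoothness assumption, its output after $T$ iterations obeys*

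$$\mathbb P\big(\|\nabla f(\hat{\mathbf x})\|\le\epsilon\big)\le\tfrac14 .$$

*Proof ideas.* The token stays among nodes with identical data for about $\tau$ iterations. These nodes form a $D$-cycle, around which availability rotates at unit speed. One iteration in $D$ is active on average. A suitable walk makes the active iterations arrive in clusters of mean size at least $c\psi$, and a whole cluster reveals only one local objective. See Appendix C. □

### 3.3 Implications

**Reversibility protects against correlated availability.** Theorems 2 and 3 show that the minimax complexity is $\Theta(T_*)$ for every fixed $R\ge2$. For $D=\tau$, the factor $\kappa$ has order

$$\tau,\qquad\tau\log\tau,\qquad\tau^{3/2},\qquad\tau^2$$

in the four settings. For reversible chains, a mean age up to $\tau/\log\tau$ costs only a constant factor over full availability. For general chains, mean age $D$ costs a factor of order $D$ in the worst case.

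**Equal rates do not make a schedule harmless.** In the hard instances for (b)–(d), each node is available exactly once every $D$ iterations. The long-run rates equal those of the hard instance for (a). The additional cost comes from the timing of availability relative to the motion of the token.

**Arbitrary initial node.** If $s_0$ is not stationary, let the token walk for $7\tau$ iterations before starting. The rest of the trajectory is within total variation distance $2^{-7}$ of a stationary one. Corollary 1 and Theorem 2 then hold with probability at least $0.89$.

### 3.4 Comparisons with Related Works

**Comparison with Anonymous (2026).** In their model with constant rates, Corollary 1 replaces the factor $\tau+\max_s1/p^s$ by $\tau+\sum_s\pi(s)/p^s$. Tuning needs an upper bound on this average, but not the individual rates. Their lower bound concerns the bias of SGD with prescribed weights, whereas Theorem 3 bounds the running time of every token algorithm. It also shows that their additive dependence on mixing and availability fails without independence. Their upper bound additionally treats known time-varying Bernoulli rates, which fall outside our setting (a).

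**Comparison with Markovian variance reduction.** Under full availability, Sun & Wei (2025) obtain $\epsilon^{-3}$ complexity under mean-squared smoothness, with a factor that depends on $\min_s\pi(s)$. Theorem 2 uses uniform bounds on the local objectives and has no dependence on network size. Peng (2026) also uses uniform bounds, for constrained composite problems, and obtains a superlinear dependence on $\tau$. Neither work treats unavailable nodes.

## 4 Conclusion

Age weights remove the availability bias of Markovian SGD for every schedule that is independent of the chain and has bounded mean age. The optimal slowdown is $\tau+D\psi$, with $\psi$ given by Table 1.

The results have three limits. Unavailable nodes must still relay the token. The lower bounds use large networks and high dimension, so a fixed small network may admit faster methods. They also take the walk as given, and do not apply to protocols that can hold the token at a node or reroute it.

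# Appendix

## A Proof of Theorem 1

### A.1 Preliminaries

**Notations.** For a function $h$ on $\mathcal S$, write $\pi(h)=\sum_s\pi(s)h(s)$ and $\|h\|_\infty=\max_s\|h(s)\|$. The subscript $\delta$ denotes conditioning on the entire schedule, which leaves the law of the chain unchanged. The variance of a random vector is its expected squared distance from its mean. We use the standard bound (Levin & Peres, 2017, Section 4.5)

$$\Delta(k):=\max_sd_{\rm TV}(M^k(s,\cdot),\pi)\le2^{-\lfloor k/\tau\rfloor}.$$

**Periods.** A period is a deterministic interval of $B\ge\tau$ iterations. When studying one period, we renumber its iterations as $0,\dots,B-1$ and put

$$w_t^s=\min\{a_t^s,t+1\},\qquad Y_t(s)=\delta_t^sw_t^s,\qquad W_m=\sum_{t<m}Y_t(s_t),\qquad W=W_B .$$

Sums over $t<m$ start at $0$. For each node, $w_0=1$ and $w_{t+1}=w_t+1-Y_t$. We define $w_B$ by this recursion, before any reset. Checking the two values of $\delta_t$ gives

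$$w_{t+1}(w_{t+1}-1)-w_t(w_t-1)=2w_t-Y_t^2-Y_t .$$

Summing the two recursions yields, for every node and $m\le B$,

$$\sum_{t<m}Y_t=m-(w_m-1),\qquad (w_m-1)^2+\sum_{t<m}Y_t^2\le2\sum_{t<m}w_t . \tag{3}$$

If $Y_u(s)>0$, then $w_{u+1}^s=1$. Hence, within the period,

$$Y_u(s)>0\quad\Longrightarrow\quad\sum_{u<t<u+r}Y_t(s)\le r\quad\text{for all }r\ge1. \tag{4}$$

### A.2 Supporting Lemmas

**Lemma 1.** *There are nonnegative functions $q_0,\dots,q_{B-1}$ of the schedule with the following properties. For every subinterval $J$ of the period and every vector-valued $g$ with $\|g\|_\infty\le1$,*

$$\operatorname{Var}_\delta\Big(\sum_{t\in J}Y_t(s_t)g(s_t)\Big)\le\sum_{t\in J}q_t .$$

*Moreover, $Q_m:=\tau m+\sum_{t<m}\big(q_t+2\pi(w_t)\big)$ satisfies $\mathbb EQ_m\le C\kappa m$ for all $m\le B$.*

*Proof.* Steps 1–3 treat settings (b)–(d). Fix the schedule, and put $U=\sum_{t\in J}\pi(Y_t)$ and $V=\sum_{t\in J}\pi(Y_t^2)$.

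**Step 1: A resolvent bound.** Let $dz$ be the uniform probability measure on the unit circle. Let $\rho(z)$ be the norm of $(I-zM)^{-1}$ on the mean-zero subspace of $L^2(\pi)$.

The operator $h\mapsto M^kh-\pi(h)$ has norm at most $2$ on $L^1(\pi)$ and at most $2\Delta(k)$ on $L^\infty$. By Riesz–Thorin interpolation,

$$\rho(z)\le\sum_{k\ge0}2\sqrt{\Delta(k)}\le7\tau .$$

Set $h_t=Y_tg-\pi(Y_tg)$ for $t\in J$ and $h_t=0$ otherwise, and let $\hat h(z)=\sum_th_tz^{-t}$. By stationarity and Parseval's identity, the variance is at most

$$2\sum_{k\ge0}\sum_t\langle h_t,M^kh_{t+k}\rangle_\pi=2\int\langle\hat h(z),(I-zM)^{-1}\hat h(z)\rangle_\pi\,dz .$$

Define the measure

$$d\mu(z)=\sum_s\pi(s)\Big|\sum_{t\in J}Y_t(s)z^{-t}\Big|^2dz,$$

whose total mass is $V$. Centering does not increase the $L^2(\pi)$ norm, and $\|g\|_\infty\le1$. Thus $\|\hat h(z)\|_\pi^2\,dz\le d\mu(z)$, and the variance is at most

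$$2\int\rho\,d\mu=2\int_0^{7\tau}\mu\{\rho>u\}\,du. \tag{5}$$

**Step 2: The mass of an arc.** We claim that, for $|z_0|=1$ and $\lambda>0$,

$$\mu\{|z-z_0|\le\lambda\}\le16\lambda V+8U. \tag{6}$$

We use the averaging argument of Gallagher (1970). Fix a node $s$, and put $y_t=Y_t(s)$ on $J$ and $y_t=0$ elsewhere. For an integer $r\ge1$ and $|z-z_0|\le1/r$, we have $|(z_0/z)^k-1|\le k/r$. Therefore $|\sum_{k=0}^{r-1}(z_0/z)^k|\ge r/2$. Apply Parseval's identity to the product of this sum with $\hat y(z)=\sum_ty_tz^{-t}$:

$$\frac{r^2}4\int_{|z-z_0|\le1/r}|\hat y|^2dz\le\sum_t\Big(\sum_{k=0}^{r-1}y_{t-k}\Big)^2\le2r\sum_uy_u\sum_{u\le t<u+r}y_t\le2r\sum_uy_u(y_u+r).$$

The last inequality is (4). Averaging over $s$ gives $\mu\{|z-z_0|\le1/r\}\le8V/r+8U$. For $\lambda\le1$, take $r=\lfloor1/\lambda\rfloor$. For $\lambda>1$, use the total mass. This proves (6).

**Step 3: The three classes of chains.** For a general chain, $\int\rho\,d\mu\le7\tau V$.

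For a reversible chain, $M$ is self-adjoint, so $\rho(z)\le1/|\operatorname{Im}z|$. Every point of $\{\rho>u\}$ then lies within distance $2/u$ of $1$ or $-1$. By (6),

$$\int\rho\,d\mu\le V+\int_1^{7\tau}\Big(\frac{64V}u+16U\Big)du\le C(V\log\tau+\tau U).$$

For a lazy chain, $2M-I$ is a stochastic matrix preserving $\pi$, and hence a contraction on $L^2(\pi)$. Write $I-zM=(1-\frac z2)I-\frac z2(2M-I)$. Since $|1-\frac z2|^2=\frac14+\frac12|1-z|^2$,

$$\rho(z)\le\frac1{|1-z/2|-1/2}\le\frac4{|1-z|^2}.$$

By (6),

$$\int\rho\,d\mu\le\int_0^{7\tau}\Big(\frac{32V}{\sqrt u}+8U\Big)du\le C(V\sqrt\tau+\tau U).$$

In all three cases, (5) allows $q_t=C\pi(\tau Y_t+\psi Y_t^2)$. Equation (3) and $\mathbb E\pi(w_t)\le D$ give the bound on $\mathbb EQ_m$.

**Step 4: Setting (a).** Expanding the covariances shows that we may take

$$q_t=\pi(Y_t^2)+2\sum_{1\le k<B-t}\sum_{s,s'}\pi(s)\,|M^k(s,s')-\pi(s')|\,Y_t(s)Y_{t+k}(s').$$

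The variable $w_t^s$ is a truncated geometric variable independent of $\delta_t^s$, so $\mathbb EY_t(s)\le1$. The same argument gives $\mathbb E[Y_{t+k}(s)\mid\delta_u^s,\ u\le t]\le1$ on the event $\delta_t^s=1$. Together with independence across nodes, this implies $\mathbb E[Y_t(s)Y_{t+k}(s')]\le1$ for all $s,s'$ and $k\ge1$. Hence

$$\mathbb Eq_t\le\mathbb E\pi(Y_t^2)+4\sum_k\Delta(k)\le\mathbb E\pi(Y_t^2)+8\tau .$$

Equation (3) finishes the proof. □

The next lemma adapts Ottaviani's maximal inequality to these sums.

**Lemma 2.** *Fix $g$ with $\|g\|_\infty\le1$, and let $Z_m=\sum_{t<m}\big(Y_t(s_t)g(s_t)-\pi(g)\big)$. Then*

$$\mathbb E_\delta\|Z_m\|^2\le Q_m,\qquad\mathbb E_\delta\max_{m\le B}\|Z_m\|^2\le CQ_B .$$

*Proof.* By (3), $\mathbb E_\delta Z_m=-\pi((w_m-1)g)$, and its squared norm is at most $2\sum_{t<m}\pi(w_t)$. Lemma 1 gives the first claim.

Split the period into at most $2B/\tau$ consecutive windows of length $\tau$, the last possibly shorter. Let $H$ be the largest value of $\sum_{t\in J}Y_t(s_t)$ over these windows $J$. Applying (4) at the first available time in $J$ gives

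$$\sum_{t\in J}Y_t(s)\le\tau+\Big(\sum_{t\in J}Y_t(s)^2\Big)^{1/2}.$$

Bound each second moment by its variance plus its squared mean. Lemma 1 and (3) yield

$$\mathbb E_\delta H^2\le\sum_J\Big(\sum_{t\in J}q_t+2\tau^2+2\sum_{t\in J}\pi(Y_t^2)\Big)\le CQ_B .$$

Fix $\lambda>0$. Consider the event that $m$ is the first index with $\|Z_m\|>\lambda$, which is determined by $s_0,\dots,s_{m-1}$. Put $m'=\min\{m+\tau,B\}$.

We have $\mathbb E_\delta\|Z_B-Z_{m'}\|^2\le4Q_B$, so $\|Z_B-Z_{m'}\|\le4\sqrt{Q_B}$ with probability at least $3/4$. Conditioning on the event above changes the law of $(s_t)_{t\ge m+\tau}$ by at most $1/4$ in total variation. The conditional probability is therefore at least $1/2$. Also, $\|Z_{m'}-Z_m\|\le2H+\tau$ always holds. Summing over $m$ gives

$$\mathbb P_\delta\Big(\max_m\|Z_m\|>\lambda\Big)\le2\,\mathbb P_\delta\Big(\|Z_B\|+2H+\tau+4\sqrt{Q_B}>\lambda\Big).$$

Integrate against $2\lambda\,d\lambda$ and use $\tau^2\le\tau B\le Q_B$. □

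In the algorithms, $g$ depends on the earlier trajectory. The last lemma allows this.

**Lemma 3.** *Let $g$ be determined by the schedule and the states before the period. Suppose that $\pi(g)=0$ and $\|g\|_\infty\le G$ for a deterministic $G$. Put $N_m=\sum_{t<m}Y_t(s_t)g(s_t)$. Then*

$$\mathbb E(W-B)^2\le C\kappa B,\qquad\mathbb E\max_{m\le B}\|N_m\|^2\le C\kappa BG^2,\qquad\|\mathbb EN_B\|\le C\kappa G .$$

*Proof.* Lemmas 1 and 2, applied to the constant function $1$, give

$$\mathbb E(W_m-m)^2\le C\kappa m,\qquad\mathbb E\max_{m\le B}(W_m-m)^2\le C\kappa B. \tag{7}$$

Condition on the schedule and the earlier states, and couple the chain with a copy $(s_t')$ started from $\pi$. Any two rows of $M^\tau$ have total variation distance at most $1/2$. Couple the endpoints optimally every $\tau$ steps, fill in the intermediate states from their conditional laws, and run the chains together once the endpoints agree. The resulting time $\sigma\in\{\tau,2\tau,\dots\}$ satisfies $\mathbb P(\sigma>j\tau)\le2^{-j}$.

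The conditional law of the copy is always that of a stationary chain. It is therefore independent of the schedule and of $g$. Define $N_m'$ and $W_m'$ along the copy. Lemma 2 and (3) give

$$\mathbb E\max_m\|N_m'\|^2\le C\kappa BG^2,\qquad\|\mathbb EN_B'\|\le G\,\mathbb E\pi(w_B-1)\le GD,$$

where we used $w_B-1\le w_{B-1}$. Moreover,

$$\max_m\|N_m-N_m'\|\le G\,(W_{\sigma\wedge B}+W'_{\sigma\wedge B}).$$

Since $W_{\sigma\wedge B}\le\sigma+\max_m|W_m-m|$, Equation (7) gives $\mathbb EW_{\sigma\wedge B}^2\le C\kappa B$. For the first moment, Cauchy–Schwarz and (7) give

$$\mathbb EW_{\sigma\wedge B}\le\sum_{j\ge1}\sqrt{\mathbb P(\sigma=j\tau)\,\mathbb EW_{j\tau\wedge B}^2}\le\sum_{j\ge1}2^{-(j-1)/2}\big(j\tau+\sqrt{C\kappa j\tau}\big)\le C\kappa .$$

The same bounds hold for $W'$, and the claims follow. □

### A.3 Proof of Theorem 1

Fix a period and renumber its iterations from $0$. Put

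$$\mathcal D=f(\mathbf x_B)-f(\mathbf x_0)+\frac\gamma4\sum_{t<B}Y_t(s_t)\|\nabla f(\mathbf x_t)\|^2 .$$

Let $\mathbf v=\nabla f(\mathbf x_0)$. Define $N_m$ as in Lemma 3 with $g(s)=\nabla f_s(\mathbf x_0)-\mathbf v$, and let $N^*=\max_m\|N_m\|$.

**Step 1: Periods with $W\notin[B/2,2B]$.** Each step has size $\eta_t=\gamma Y_t(s_t)\le1/L$. Smoothness and Assumption 3 give

$$f(\mathbf x_{t+1})-f(\mathbf x_t)\le-\eta_t\langle\nabla f(\mathbf x_t),\nabla f_{s_t}(\mathbf x_t)\rangle+\frac{\eta_t}2\|\nabla f_{s_t}(\mathbf x_t)\|^2\le-\frac{\eta_t}2\|\nabla f(\mathbf x_t)\|^2+\frac{\eta_t}2\varsigma^2 .$$

In this case $W\le2(W-B)^2/B$. Thus $\mathcal D\le\gamma\varsigma^2(W-B)^2/B$.

**Step 2: Periods with $W\in[B/2,2B]$.** Put $\eta=\gamma W$, $\nu=N^*/W$ and $r=\max_{m\le B}\|\mathbf x_m-\mathbf x_0\|$. Then $\eta L\le1/8$. By Assumption 2,

$$\mathbf x_m-\mathbf x_0=-\gamma W_m\mathbf v-\gamma N_m-\mathbf e_m,\qquad\|\mathbf e_m\|\le\eta Lr .$$

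It follows that $r\le\frac87\eta(\|\mathbf v\|+\nu)$ and $Lr\le\frac17(\|\mathbf v\|+\nu)$. Smoothness now gives

$$f(\mathbf x_B)-f(\mathbf x_0)\le\eta\big(-\|\mathbf v\|^2+\|\mathbf v\|\nu+\|\mathbf v\|Lr\big)+\frac{Lr^2}2\le\frac\eta{49}\big(-38\|\mathbf v\|^2+64\|\mathbf v\|\nu+4\nu^2\big).$$

Since $64ab\le13a^2+79b^2$, the right side is at most $\eta(-\frac12\|\mathbf v\|^2+2\nu^2)$. In addition,

$$\|\nabla f(\mathbf x_t)\|^2\le(\|\mathbf v\|+Lr)^2\le2\|\mathbf v\|^2+\nu^2 .$$

Hence $\mathcal D\le\frac94\eta\nu^2\le5\gamma(N^*)^2/B$.

**Step 3: Summing over periods.** The two cases and Lemma 3 give $\mathbb E\mathcal D\le C\gamma\kappa\varsigma^2$. Summing over the $T/B$ periods yields

$$\frac\gamma4\,\mathbb E\sum_{t<T}\delta_t^{s_t}w_t^{s_t}\|\nabla f(\mathbf x_t)\|^2\le F_0+C\gamma\kappa\varsigma^2\frac TB .$$

Dividing by $\gamma T/4$ proves (2). □

### A.4 Proof of Corollary 1

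Take $B=\lceil C_1\kappa(1+\varsigma^2/\epsilon^2)\rceil$ and $T=B\lceil C_1LF_0/\epsilon^2\rceil$. The right side of (2) is then at most $C\epsilon^2/C_1$. Let $W_{\rm tot}$ be the total weight of all iterations. By (7), $\mathbb E|W_{\rm tot}-T|\le T\sqrt{C/C_1}$. Markov's inequality gives

$$\mathbb P\big(\|\nabla f(\hat{\mathbf x})\|>\epsilon\big)\le\mathbb P(W_{\rm tot}<T/2)+\frac{2C}{C_1}\le2\sqrt{\frac C{C_1}}+\frac{2C}{C_1}.$$

This is at most $0.1$ for a large universal $C_1$. □

## B Proof of Theorem 2

Algorithm 2 combines age weights with recursive momentum (Cutkosky & Orabona, 2019) and normalized steps (Fang et al., 2018). For a period of total weight $W>0$, write

$$\operatorname{Avg}[h(s)]=\frac1W\sum_tY_t(s_t)h(s_t).$$

The token accumulates this sum as it moves.

> **Algorithm 2: Recursive momentum with age weights**
>
> 1. Run a period of length $B_0$. If $W<B_0/2$, stop and return $\mathbf x_0$. Otherwise set $\mathbf v_0=\operatorname{Avg}[\nabla f_s(\mathbf x_0)]$.
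> 2. **for** $k=1,\dots,n$ **do**
> 3. &emsp;Set $\mathbf x^+=\mathbf x_{k-1}-\eta\mathbf v_{k-1}/\|\mathbf v_{k-1}\|$, with $0/0=0$, and run a period of length $B$.
> 4. &emsp;If $W\ge B/2$, accept the period: set $\mathbf x_k=\mathbf x^+$ and $\mathbf v_k=(1-\alpha)\mathbf v_{k-1}+\operatorname{Avg}[\nabla f_s(\mathbf x^+)-(1-\alpha)\nabla f_s(\mathbf x_{k-1})]$.
> 5. &emsp;Otherwise set $(\mathbf x_k,\mathbf v_k)=(\mathbf x_{k-1},\mathbf v_{k-1})$.
> 6. Return $\mathbf x_{k-1}$ for a uniform $k\in\{1,\dots,n\}$, drawn in advance.

It suffices to reach gradient norm $C\epsilon$ and then rescale $\epsilon$. Take $\alpha=\epsilon/\varsigma$ under Assumption 2 and $\alpha=1$ under Assumption 2′. For a large universal $C_1$, set

$$\eta=\frac\epsilon L,\qquad n=\Big\lceil\frac{LF_0}{\epsilon^2}\Big\rceil,\qquad B_0=\Big\lceil\frac{C_1\kappa\varsigma^2}{\epsilon^2}\Big\rceil,\qquad B=\lceil\alpha B_0\rceil .$$

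Then $B_0\ge B\ge C_1\kappa$ and $\alpha n\ge1$. The number of iterations is $B_0+nB\le2nB=\mathcal O(T_*)$.

**Step 1: The error of one period.** Let $\chi_k$ indicate that period $k$ is accepted. Write $\xi_s=\nabla f_s-\nabla f$ and $\mathbf r_k=\mathbf v_k-\nabla f(\mathbf x_k)$. In period $k$, let $N=N_B$ be the sum in Lemma 3 for

$$g(s)=\xi_s(\mathbf x^+)-(1-\alpha)\xi_s(\mathbf x_{k-1}).$$

If the algorithm stopped in Line 1, set $g$ and all $\chi_k,\mathbf r_k$ to zero. On an accepted period,

$$\mathbf r_k=(1-\alpha)\mathbf r_{k-1}+N/W .$$

Under Assumption 2, $\xi_s$ is $2L$-Lipschitz, so $\|g\|_\infty\le\alpha\varsigma+2\epsilon$. Under Assumption 2′, $\|g\|_\infty\le\varsigma$. In both cases we may use $G=3\alpha\varsigma\ge\epsilon$. Lemma 3 gives

$$\mathbb E\big[\chi_k\|N/W\|^2\big]\le C\kappa G^2/B. \tag{8}$$

Applied to the initial period, it also gives $\mathbb E\|\mathbf r_0\|^2\le C\epsilon^2$.

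Let $\mathbf u$ be determined before period $k$, with $\|\mathbf u\|\le1$. We always have

$$\Big|\frac{\mathbb 1\{W\ge B/2\}}W-\frac1B\Big|\le\frac{2|W-B|}{B^2},$$

where the first fraction is read as zero when $W<B/2$. Lemma 3 for the scalar function $\langle\mathbf u,g\rangle$, followed by Cauchy–Schwarz, gives

$$\mathbb E\big[\chi_k\langle\mathbf u,N/W\rangle\big]\le\frac{|\mathbb E\langle\mathbf u,N\rangle|}B+\frac{2\,\mathbb E[\|N\|\,|W-B|]}{B^2}\le\frac{C\kappa G}B. \tag{9}$$

**Step 2: Accumulating the errors.** The function $\ell(\mathbf r)=\sqrt{\|\mathbf r\|^2+\epsilon^2}$ is convex, $1$-Lipschitz and $(1/\epsilon)$-smooth. In particular, $\ell((1-\alpha)\mathbf r)\le(1-\alpha)\ell(\mathbf r)+\alpha\epsilon$. With $\mathbf u=\nabla\ell((1-\alpha)\mathbf r_{k-1})$, we obtain

$$\ell(\mathbf r_k)\le\ell(\mathbf r_{k-1})-\alpha\chi_k\ell(\mathbf r_{k-1})+\alpha\epsilon+\chi_k\Big(\langle\mathbf u,N/W\rangle+\frac{\|N/W\|^2}{2\epsilon}\Big).$$

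By (8) and (9), the last term has expectation at most $C\kappa G^2/(B\epsilon)\le C\alpha\epsilon$. Summing and using $\alpha n\ge1$ gives

$$\frac1n\,\mathbb E\sum_{k=1}^n\chi_k\|\mathbf r_{k-1}\|\le C\epsilon .$$

**Step 3: Descent.** On an accepted period, smoothness of $f$ gives

$$f(\mathbf x_k)\le f(\mathbf x_{k-1})-\eta\|\nabla f(\mathbf x_{k-1})\|+2\eta\|\mathbf r_{k-1}\|+L\eta^2/2 .$$

Therefore $\frac1n\mathbb E\sum_k\chi_k\|\nabla f(\mathbf x_{k-1})\|\le C\epsilon$. By (7), $\mathbb P(\chi_k=0)\le C\kappa/B\le1/20$ when $C_1$ is large. Markov's inequality shows that the output has gradient norm at most $20C\epsilon$ with probability at least $0.9$. □

## C Proof of Theorem 3

We first construct networks on which the token meets few different local objectives. We then construct objectives for which many are needed.

### C.1 The Chain and the Schedule

Let $\mathcal S=\mathcal Z\times\mathbb Z_D$, where $\mathcal Z$ is a finite set of *labels*. Put $\theta=2/\tau\le1/4$. With probability $\theta$, the chain redraws its state uniformly and starts a new *epoch*. Otherwise it moves from $(z,i)$ to $(z,i+X)$, where $X$ is a fresh integer-valued step. Repeating a sample for about one mixing time is a standard device (Duchi et al., 2012). Here we add motion within the epoch.

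The transition matrix is positive and doubly stochastic, and $\Delta(\tau)\le(1-\theta)^\tau<1/4$. Thus Assumption 1 holds with uniform $\pi$.

In setting (a), take $X=0$ and $p^s=1/D$. In the other settings, node $(z,i)$ is available exactly when $t\equiv i\pmod D$, so all ages are at most $D$. The steps are as follows, where $\varpi=3.14\ldots$ denotes the circle constant.

- In (b), $\mathbb P(X=j)=\dfrac{1-(-1)^je^{-\varpi}}{\varpi(1+j^2)}$ for $j\in\mathbb Z$. These positive numbers are the Fourier coefficients of $e^{-|u|}$ on $[-\varpi,\varpi]$. They therefore define a symmetric law with that characteristic function, and $M$ is symmetric.
- In (c), $X=0$ with probability $2/3$ and $X=3$ otherwise. Then $M(s,s)\ge\frac23(1-\theta)\ge\frac12$.
- In (d), $X=1$.

**Lemma 4.** *Let $\mathcal N$ be the number of epochs that contain an active iteration before time $T$. Then $\mathbb E\mathcal N\le1+CT/\kappa$.*

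*Proof.* Counting all epochs gives $\mathbb E\mathcal N\le1+2T/\tau$. It remains to show that $\mathbb E\mathcal N\le1+CT/(D\psi)$. Each iteration is active with probability $1/D$, which settles (a).

For the other settings, let $S_k$ be a sum of $k$ independent steps. Starting from an active iteration, the expected number of active iterations in the rest of its epoch, including itself, is

$$\mathcal G=\sum_{k\ge0}(1-\theta)^k\,\mathbb P(S_k\equiv k\bmod D)\ge\frac1{10}\sum_{k=0}^\tau\mathbb P(S_k=k).$$

In (b), Fourier inversion gives, for $k\ge1$,

$$\mathbb P(S_k=k)=\frac1\varpi\int_0^\varpi e^{-ku}\cos(ku)\,du=\frac{1-(-1)^ke^{-k\varpi}}{2\varpi k}\ge\frac1{7k}.$$

In (c), Stirling's formula gives $\mathbb P(S_{3j}=3j)=\binom{3j}j(\frac13)^j(\frac23)^{2j}\ge c/\sqrt j$. In (d), $\mathbb P(S_k=k)=1$. Thus $\mathcal G\ge c\psi$ in every case.

By the Markov property and translation invariance, the count defining $\mathcal G$ is geometric. An active iteration is therefore the last active one of its epoch with probability $1/\mathcal G$. All but at most one of the epochs counted by $\mathcal N$ have their last active iteration before $T$. Hence $\mathbb E\mathcal N\le1+T/(D\mathcal G)$. □

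### C.2 The Objectives

We use the chain structure and soft projection of Carmon et al. (2020). As in Arjevani et al. (2023), the noise is placed on the next link to be discovered. We need a variant whose noise is uniformly bounded and which tolerates repeated adaptive queries to one sample.

Let $K\ge1$, $m\ge2$ and $1/\beta\ge2$ be integers. Take hidden unit vectors $\mathbf u_1,\dots,\mathbf u_K\in\{\pm m^{-1/2}\}^m$. A *sample* $\omega$ specifies independent signs $\zeta_{j,i}$ of mean $\beta$, for $j\le K$ and $i\le m$. Since $\beta$ is rational, we can take $\omega$ uniform on a finite set $\Omega$. Define $\hat u_{j,i}=u_{j,i}\zeta_{j,i}/\beta$. Then

$$\mathbb E_\omega\hat{\mathbf u}_j=\mathbf u_j,\qquad\|\hat{\mathbf u}_j-\mathbf u_j\|\le2/\beta .$$

Fix a smooth nondecreasing $\Gamma$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\phi(\mathbf v)=\mathbf v/\sqrt{1+\|\mathbf v\|^2}$. For $\mathbf x=(\mathbf x^1,\dots,\mathbf x^K)\in(\mathbb R^m)^K$, put $p_0=1$ and

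$$y_j=\langle\mathbf u_j,\phi(\mathbf x^j)\rangle,\qquad p_j=\Gamma(y_j),\qquad\lambda_j=p_{j-1}\prod_{k=j}^K(1-p_k).$$

Define

$$F(\mathbf x)=\frac12\|\mathbf x\|^2-\sum_{j=1}^Kp_{j-1}(1+y_j),\qquad F_\omega(\mathbf x)=F(\mathbf x)-\sum_{j=1}^K\lambda_j\langle\hat{\mathbf u}_j-\mathbf u_j,\phi(\mathbf x^j)\rangle .$$

Then $\mathbb E_\omega F_\omega=F$ and $F(0)-\inf F\le2K$.

**Lemma 5.** *There are universal $c_0,C_0>0$ such that:*

1. *$F$ is $C_0$-smooth.*
2. *Each $F_\omega$ is $(C_0/\beta)$-smooth, and $\|\nabla F_\omega-\nabla F\|\le C_0/\beta$ everywhere.*
3. *If $y_K\le1/2$, then $\|\nabla F(\mathbf x)\|\ge c_0$.*

*Proof.* Put $e_j=\frac\beta2\langle\hat{\mathbf u}_j-\mathbf u_j,\phi(\mathbf x^j)\rangle\in[-1,1]$. The map $\mathbf x\mapsto(y,e)$ acts block by block, with universally bounded first and second derivatives. Its Jacobian is thus bounded in operator norm. Its second derivatives contribute only a block-diagonal term to the Hessian of a composition. It suffices to bound derivatives in $(y,e)$.

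*Part 1.* On $[-1,1]^K$, the function $\sum_jp_{j-1}(1+y_j)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries.

*Part 2.* We show that $E(y,e)=\sum_j\lambda_je_j$ has bounded gradient and Hessian. Consider independent trials indexed by $0,\dots,K$, with success probabilities $p_0,\dots,p_K$. Then $\lambda_j$ is the probability that the last success has index $j-1$, so $\sum_j\lambda_j\le1$. For $1\le k<k'$, write

$$r_k=\prod_{i>k}(1-p_i),\qquad r_{kk'}=\prod_{i>k,\ i\ne k'}(1-p_i).$$

Trial $k$ affects the last success only if all later trials fail. By multilinearity,

$$\sum_j\Big|\frac{\partial\lambda_j}{\partial p_k}\Big|\le2r_k,\qquad\sum_j\Big|\frac{\partial^2\lambda_j}{\partial p_k\partial p_{k'}}\Big|\le2r_{kk'} .$$

A nonnegative function on $\mathbb R$ with bounded second derivative satisfies $(\Gamma')^2\le C\Gamma$. Hence $\|\nabla_yE\|^2$ and the squared Frobenius norm of the mixed $(y,e)$ Hessian are at most $C\sum_kp_kr_k$. The squared Frobenius norm of the off-diagonal part of the $y$ Hessian is at most $C\sum_{k<k'}p_kp_{k'}r_{kk'}$.

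Both sums are at most $1$, because they add the probabilities of disjoint events that specify the last success or the last two successes. Finally, the diagonal entries of the $y$ Hessian are at most $2\|\Gamma''\|_\infty$ in absolute value, $\|\nabla_eE\|\le1$, and the $e$ Hessian vanishes. Since $F-F_\omega=2E/\beta$, Part 2 follows.

*Part 3.* Let $k$ be the first index with $y_k\le1/2$. Then $p_{k-1}=1$. With $\mathbf v=\mathbf x^k$ and $r=\sqrt{1+\|\mathbf v\|^2}$, the $k$-th block of $\nabla F$ is

$$\mathbf v-b\Big(\frac{\mathbf u_k}r-\frac{\langle\mathbf u_k,\mathbf v\rangle\mathbf v}{r^3}\Big).$$

Here $b=1+\Gamma'(y_k)(1+y_{k+1})\in[1,C]$ if $k<K$, and $b=1$ if $k=K$.

If this block vanished, we would have $\mathbf v=t\mathbf u_k$ with $t(1+t^2)^{3/2}=b\ge1$. But $y_k\le1/2$ forces $t\le1/\sqrt3$, so $t(1+t^2)^{3/2}\le8/9$. The block is therefore nonzero, and its norm is at least $\|\mathbf v\|-C$. By rotation, we may take $\mathbf u_k=(1,0)$ and $\mathbf v\in\mathbb R^2$. Compactness in $(\mathbf v,b)$ then gives a positive lower bound independent of $K$ and $m$. □

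A *streaming algorithm* queries $\nabla F_{\omega_1},\nabla F_{\omega_2},\dots$ for independent hidden samples $\omega_i$. It may query each sample repeatedly and adaptively, but cannot return to an earlier one.

**Lemma 6.** *Let $n_0=\lfloor1/(1000\beta^2)\rfloor\ge1$, and draw the $\mathbf u_j$ independently and uniformly. Fix $K$ and a bound on the total number of queries. For sufficiently large $m$, every streaming algorithm using at most $Kn_0$ samples returns a point with $\|\nabla F\|<c_0$ with probability at most $1/20$.*

*Proof.* Divide the samples into $K$ consecutive groups of size $n_0$. Count the output as a final query in group $K$.

Consider a modified oracle that answers in group $j$ with the gradient of the function obtained from $F_\omega$ by setting $p_k\equiv0$ for all $k\ge j$. In this function, the terms of index greater than $j$ vanish, and those of index $j$ combine to

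$$-p_{j-1}\big(1+\langle\hat{\mathbf u}_j,\phi(\mathbf x^j)\rangle\big).$$

Under the modified oracle, the queries in group $j$ are therefore determined by three things: the algorithm's random seed, the hidden vectors and sample signs of blocks $k<j$, and the $n_0$ vectors $\hat{\mathbf u}_j$ of group $j$. Condition on these.

The vectors $\mathbf u_k$ with $k>j$ remain uniform. By Bayes' rule, the coordinates of $\sqrt m\,\mathbf u_j$ are independent signs with means

$$\mu_i=\tanh\big(\Sigma_i\operatorname{artanh}\beta\big),$$

where $\Sigma_i$ is the sum of the $n_0$ observed signs in coordinate $i$. Unconditionally, the $\mu_i$ are i.i.d. with a law that does not depend on $m$, and

$$\mathbb E\mu_i^2\le4\beta^2(n_0+n_0^2\beta^2)\le0.008<1/64 .$$

By the law of large numbers, the conditional mean of $\mathbf u_j$ has norm at most $1/8$ with probability tending to $1$ as $m\to\infty$. On this event, at each query of group $j$, every $y_k$ with $k\ge j$ has conditional mean at most $1/8$ and conditional variance at most $1/m$.

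Apply Chebyshev's inequality and a union bound over queries and indices. With probability tending to $1$, uniformly over algorithms, every query of every group $j$ has $y_k<1/4$ for all $k\ge j$. The true and modified functions agree near all such queries, so the two runs coincide. The output then has $y_K<1/4$, and Lemma 5 applies. □

### C.3 Proof of Theorem 3

**First, rescale the objectives.** Put $A=2\epsilon/c_0$ and $1/\beta=\lfloor\varsigma/(C_0A)\rfloor$. Let $\Lambda=\beta L/C_0$ under Assumption 2, and $\Lambda=L/C_0$ under Assumption 2′. Set

$$K=\Big\lfloor\frac{F_0\Lambda}{2A^2}\Big\rfloor,\qquad\tilde f_\omega(\mathbf x)=\frac{A^2}\Lambda F_\omega\Big(\frac{\Lambda(\mathbf x-\mathbf x_0)}A\Big).$$

For small $c$, the restriction on $\epsilon$ ensures that $K\ge1$ and $n_0\ge40$. By Lemma 5, these functions and their average satisfy Assumption 3 and the chosen smoothness assumption. In both cases $Kn_0=\Theta(T_*/\kappa)$. An $\epsilon$-stationary point of the average corresponds to a point with $\|\nabla F\|\le c_0/2$. Choose $m$ by Lemma 6 for $RT$ queries, and let $d=Km$.

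**Second, place the objectives on the network.** Choose $|\mathcal Z|\ge40T^2$ divisible by $|\Omega|$. Draw the hidden vectors uniformly. Independently, draw a uniform map $\omega:\mathcal Z\to\Omega$ among those that take every value equally often. Give node $(z,i)$ the objective $\tilde f_{\omega(z)}$. For every outcome, the global objective (1) is exactly the rescaled $F$.

**Third, reduce to a streaming algorithm.** With probability at least $1-T^2/|\mathcal Z|$, different epochs before time $T$ have different labels. Condition on such a trajectory and on the schedule, both of which are independent of the objectives.

The samples attached to the epochs are drawn without replacement from a population of size $|\mathcal Z|$. Their joint law is within total variation distance $T^2/|\mathcal Z|$ of independent sampling. Up to this error, the token algorithm is a streaming algorithm that uses $\mathcal N$ samples. Lemmas 4 and 6 give

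$$\mathbb P\big(\|\nabla f(\hat{\mathbf x})\|\le\epsilon\big)\le\frac{2T^2}{|\mathcal Z|}+\frac1{20}+\mathbb P(\mathcal N>Kn_0)\le\frac1{10}+\frac{1+CT/\kappa}{Kn_0}.$$

This is at most $1/4$ when $T\le cT_*$ and $c$ is small. The bound holds on average over the random objectives, so for each algorithm it holds for some fixed choice of them. □
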